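# THE LAGRANGIAN FORM OF THE FUZZY MULTIPLIER RULE: INTEGRAL TESTS AND SUPERREFLEXIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider optimization problems with finitely many constraints whose data have a concave modulus of continuity $\omega$. We ask when every local solution is a limit of approximately stationary points of normalized Lagrangians. This holds in all Banach spaces, or equivalently in $c_0$, if and only if $\int_0^1e^{-C\omega(t)^2/t}\,dt/t=\infty$ for every $C>0$. In an infinite dimensional space $L_q$, $1<q<\infty$, it holds if and only if $\int_0^1(t/\omega(t)^2)^{\max\{q,2\}}\,dt/t=\infty$. Its validity for $\omega(t)=\sqrt t\,\log\log(1/t)$ characterizes superreflexive spaces. In $\mathbb R^d$ with $d\ge6$, it holds for $\omega(t)=\sqrt t\,\log^b(1/t)$ exactly when $b\le1/4$.

**Key words.** Lagrange multiplier, coderivative, modulus of continuity, martingale, superreflexive space

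**AMS subject classifications.** 49J52, 90C48, 46B20, 60G44

## 1. Introduction

Given a closed subset $\Omega$ of a real Banach space $X$ and continuous functions $f_0,\dots,f_m:X\to\mathbb R$, consider the problem

$$\min f_0(x),\qquad f_i(x)\le0\ \ (1\le i\le n),\qquad f_i(x)=0\ \ (n<i\le m),\qquad x\in\Omega.\tag{1.1}$$

For Lipschitz data, the multiplier rule can be stated with the subdifferential of the Lagrangian $\sum\lambda_if_i$ (see [4, 12]). For continuous data, the fuzzy rules of Borwein, Treiman, and Zhu [2], Ngai and Théra [13], and Zheng and Ng [17, Theorem 3.3] use instead a sum $\sum\hat\partial(\lambda_if_i)(x_i)$, in which each function is differentiated at its own point. Other non-Lipschitz rules use coderivatives (see [9, 17]).

Zheng and Ng pass from coderivatives to subdifferentials one real function at a time, by means of [13, Lemmas 2.2 and 2.3]. One may ask whether this passage can be made for all the functions together. How much continuity is needed for the Lagrangian itself to be approximately stationary?

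A *modulus* is a continuous, concave, strictly increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. A mapping $f$ is *$\omega$-continuous* on a set if $\|f(x)-f(y)\|\le H\omega(\|x-y\|)$ there for some constant $H$. Only the behavior of $\omega$ near $0$ will matter, so we specify moduli by formulas valid near $0$. We measure stationarity by the slope

$$|\nabla f|(x):=\limsup_{y\to x}\frac{(f(x)-f(y))^+}{\|x-y\|}.$$

We say that **the $\omega$-Lagrangian rule holds in $X$** if the following is true for every problem (1.1). Whenever all $f_i$ are $\omega$-continuous around a local solution $\bar x$ and $\varepsilon>0$, there exist $x\in\Omega\cap(\bar x+\varepsilon B_X)$ and $\lambda\in\mathbb R^{m+1}$ such that

$$\sum_{i=0}^m|\lambda_i|=1,\qquad\lambda_i\ge0\ \ (0\le i\le n),\qquad\lambda_if_i(\bar x)=0\ \ (1\le i\le n),\tag{1.2}$$

$$\Big|\nabla\Big(\sum_{i=0}^m\lambda_if_i+\delta_\Omega\Big)\Big|(x)<\varepsilon.\tag{1.3}$$

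Here $B_X$ is the closed unit ball and $\delta_\Omega$ is the indicator function. In an Asplund space, one obtains the same rule on replacing (1.3) by

$$0\in\hat\partial\Big(\sum_{i=0}^m\lambda_if_i+\delta_\Omega\Big)(x)+\varepsilon B_{X^*},$$

where $\hat\partial$ is the Fréchet subdifferential.

The answer depends on the geometry of $X$. It involves the conditions

$$\int_0^1\exp\Big(-C\,\frac{\omega(t)^2}{t}\Big)\frac{dt}t=\infty\quad\text{for every }C>0,\tag{K}$$

$$\int_0^1\Big(\frac{t}{\omega(t)^2}\Big)^p\,\frac{dt}t=\infty.\tag{D$_p$}$$

We prove the following (see section 2 for the terminology).

(a) Condition (K) implies the $\omega$-Lagrangian rule in every Banach space. It is also necessary if $X$ contains an isomorphic copy of $c_0$.

(b) Let $2\le p<\infty$. Condition (D$_p$) is sufficient if $X$ is $p$-convex, and necessary if $\ell_p$ is finitely representable in $X$. This settles the question for infinite dimensional Hilbert spaces and $L_q$ spaces, $1<q<\infty$.

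(c) The space $X$ is superreflexive if and only if the rule holds in $X$ for $\omega(t)=\sqrt t\,\log\log(1/t)$.

(d) If $6\le\dim X<\infty$, the rule holds for $\omega(t)=\sqrt t\,\log^b(1/t)$ if and only if $b\le1/4$.

For example, the modulus $\sqrt{t\log\log(1/t)}$ from the law of the iterated logarithm is inadmissible in $c_0$, while every modulus of smaller order is admissible in all Banach spaces. None of these differences between spaces can be seen on the scale of Hölder exponents. All our counterexamples have $\Omega=X$ and one inequality constraint. In Asplund spaces, the same results hold for a scalarization formula for coderivatives.

The proofs connect multiplier rules with martingales. If no Lagrangian is approximately stationary, there are random walks along which the data are supermartingales. Conversely, a counterexample arises whenever an $\omega$-continuous function is a nonconstant martingale along a random Lipschitz curve in a compact subset of a hyperplane.

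Several ingredients have known sources. Condition (K) is a form of Kolmogorov's test for Brownian motion. Transferring such properties to martingales by a time change is classical, and the iterated logarithm also governs Taylor's variation theorem [15]; see Vovk [16] for both points. The telescoping estimate in Lemma 3.1 follows the proof by Mendel and Naor [11] of the Markov convexity theorem of [10]. Proposition 4.2 uses Bourgain's tree embedding [3]. The use of Pythagoras' theorem in Proposition 4.3 is familiar from the traveling salesman theorem [7]. We know of no earlier occurrence of the criteria (a)–(d) in optimization.

## 2. Preliminaries

A modulus is subadditive and satisfies $\omega(\theta t)\le\max\{1,\theta\}\omega(t)$. Also, $t=O(\omega(t))$ on bounded intervals. Hence the rule is unaffected by passing to an equivalent norm or multiplying $\omega$ by a positive constant. Put

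$$h_k:=4^{-k},\qquad a_k:=\omega(h_k),\qquad L_k:=a_k^2/h_k.$$

Since $L_k/4\le\omega(t)^2/t\le4L_k$ on $[h_{k+1},h_k]$,

$$\text{(K)}\iff\sum_ke^{-CL_k}=\infty\ \ \forall C>0,\qquad\quad(\mathrm D_p)\iff\sum_kL_k^{-p}=\infty.\tag{2.1}$$

For continuous $g:X\to\mathbb R^m$, we write $x^*\in\hat D^*g(\bar x)(y^*)$ if $(x^*,-y^*)$ is a Fréchet normal to the graph of $g$ at $(\bar x,g(\bar x))$.

Every $x^*\in\hat\partial f(x)$ satisfies $\|x^*\|\ge|\nabla f|(x)$. Fabian's fuzzy sum rule [5] gives the following converse, and with it the equivalence of the two forms of the rule.

**PROPOSITION 2.1.** *Let $X$ be an Asplund space and $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and finite at $x$. If $|\nabla f|(x)<\varepsilon$, then there exist $y$ arbitrarily near $x$ and $y^*\in\hat\partial f(y)$ with $\|y^*\|<\varepsilon$.*

For $2\le p<\infty$, the space $X$ is *$p$-convex* if, for some equivalent norm and some $\kappa>0$,

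$$\Big\|\frac{x+y}2\Big\|^p+\kappa\|x-y\|^p\le\frac{\|x\|^p+\|y\|^p}2\qquad\forall x,y\in X.\tag{2.2}$$

The space $L_q$, $1<q<\infty$, is $\max\{q,2\}$-convex. We say that $\ell_p$ is *finitely representable* in $X$ if $X$ contains $(1+\varepsilon)$-isomorphic copies of $\ell_p^N$ for all $N$ and all $\varepsilon>0$. We need four classical facts, due respectively to Pisier [14], James [6], Dvoretzky, and Mazur (see [1] for the last two).

**PROPOSITION 2.2.**

(i) *$X$ is superreflexive if and only if it is $p$-convex for some $p$.*

(ii) *If $X$ is not superreflexive, then for each $N$ there exist $x_1,\dots,x_N\in B_X$ and $x_1^*,\dots,x_N^*\in B_{X^*}$ such that $\langle x_i^*,x_j\rangle$ equals $1/2$ for $i\le j$ and $0$ for $i>j$.*

(iii) *$\ell_2$ is finitely representable in every infinite dimensional Banach space.*

(iv) *Let $\mathcal E_1,\mathcal E_2,\dots$ be families of finite dimensional subspaces of $X$. Suppose that every closed subspace of finite codimension contains a member of each family. Then there exist $E_j\in\mathcal E_j$ such that $\sup_j\|y_j\|\le4\|\sum_jy_j\|$ for every convergent series with $y_j\in E_j$.*

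Each of the following properties passes to closed subspaces of finite codimension: containing $c_0$, finite representability of $\ell_p$, and failure of superreflexivity.

Next we prove two probabilistic lemmas. The letter $W$ denotes standard Brownian motion, extended by $W_t=0$ for $t\le0$.

**LEMMA 2.1.** *Suppose that (K) holds. Let $Z$ be a supermartingale on $[0,T]$ with $Z_0=0$ and $|Z_t-Z_{t'}|\le H\omega(|t-t'|)$, where $H$ is a constant. Then $Z$ is almost surely nonincreasing.*

*Proof.* By the Doob–Meyer decomposition and the Dambis–Dubins–Schwarz theorem [8, sections 1.4 and 3.4], on an enlarged probability space we have

$$Z_t=W_{Q(t)}-A(t),$$

where $Q$ and $A$ are continuous, nondecreasing, and zero at $0$.

Fix $s\ge0$ and $j\in\mathbb N$. The events $\{|W_{s+h_k}-W_{s+h_{k+1}}|>ja_k\}$ are independent. Their probabilities are at least $c\,e^{-2j^2L_k}$ for an absolute constant $c>0$. By (2.1), the Borel–Cantelli lemma, and Fubini's theorem, almost surely

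$$\limsup_{h\downarrow0}\frac{|W_{s+h}-W_s|}{\omega(h)}=\infty\quad\text{for almost every }s\ge0.\tag{2.3}$$

Take a sample satisfying (2.3) and suppose that $Q(T)>0$. For $0<s<Q(T)$, let $\tau(s):=\min\{t:Q(t)=s\}$. The monotone functions $\tau$ and $A\circ\tau$ have finite derivatives almost everywhere. At each such point $s$,

$$|W_{s+h}-W_s|\le H\omega\big(\tau(s+h)-\tau(s)\big)+A(\tau(s+h))-A(\tau(s))=O(\omega(h)).$$

This contradicts (2.3). Hence $Q(T)=0$ and $Z=-A$. □

**LEMMA 2.2.** *Let $1\le p<\infty$, $a>0$, and $0<T\le a^2$. There is an adapted process $\xi$ with $\xi(0)=0$, almost surely absolutely continuous on $[0,1]$, such that $|\xi(t)-W_t|\le4a$ and*

$$\xi'(t)=\frac{W_t-W_{t-T}}T+R(t),\qquad\Big(\mathbb E\int_0^1|R|^p\,dt\Big)^{1/p}\le\frac{C_p}{\sqrt T}\,e^{-a^2/(4pT)}.$$

*Proof.* For $j\ge0$, let $m_j(t)$ be the average of $W$ over $[t-4^{-j}T,t]$, and let $\chi_j(x):=\operatorname{sgn}(x)(|x|-2^{-j/2}a)^+$. Define

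$$\xi:=m_0+\sum_{j\ge0}\chi_j(m_{j+1}-m_j).$$

Since $m_j\to W$ and $|\chi_j(x)-x|\le2^{-j/2}a$, the series converges and $|\xi-W|\le4a$.

The variable $m_{j+1}(t)-m_j(t)$ is centered Gaussian with variance at most $4^{-j}T$. Its absolute value therefore exceeds $2^{-j/2}a$ with probability at most $2\exp(-2^ja^2/(2T))$. The variable $m_j'(t)$ is centered Gaussian with variance at most $4^j/T$. By the Cauchy–Schwarz inequality, the derivative of the $j$th term of the series has $L_p(\mathbb P\times dt)$-norm at most

$$C_p\,2^jT^{-1/2}\exp\big(-2^ja^2/(4pT)\big).$$

Summing over $j$ and using $a^2/T\ge1$ gives both the absolute continuity and the estimate. □

## 3. Fuzzy Lagrange multiplier rules

Throughout this section we make the following assumption.

*Assumption 3.1.* Either (K) holds, or $X$ is $p$-convex and (D$_p$) holds for some $p\in[2,\infty)$. In the latter case we use a norm satisfying (2.2).

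**LEMMA 3.1.** *Let $T>0$, $c\ge0$, and let $g$ be a real $\omega$-continuous function on $z+2TB_X$. For each $N=2^\nu$, let $x^N(t)$, $t=0,T/N,\dots,T$, be a finitely valued process in $X$ that starts at $z$ and has steps of norm at most $T/N$. Suppose that*

$$Z^N(t):=g(x^N(t))-g(z)+ct$$

*is a supermartingale in the filtration of $x^N$. Then $\mathbb P(Z^N(T)\ge\eta)\to0$ for every $\eta>0$.*

*Proof.* First suppose that (K) holds. After linear interpolation, all paths of all $Z^N$ are $\omega$-continuous with a common constant. Their laws are thus carried by one compact subset of $C[0,T]$.

Every weak subsequential limit $Z$ is a supermartingale. Indeed, let $t<t'$, and let $\Phi\ge0$ be a bounded continuous function of the path on $[0,t]$. If $t_N,t_N'$ are obtained by rounding $t,t'$ up to the grid, then

$$\mathbb E\big[\Phi(Z^N)\big(Z^N(t_N')-Z^N(t_N)\big)\big]\le0,$$

and this inequality passes to the limit by equicontinuity. Lemma 2.1 gives $Z(T)\le0$ almost surely. The conclusion follows from the portmanteau theorem.

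Now suppose that (2.2) and (D$_p$) hold. Drop the superscript $N$, and extend $x$ and $Z$ to the grid $(T/N)\mathbb Z$ by keeping them constant before $0$ and after $T$. For $h=\tau_l:=2^{-l}T$ with $0\le l\le\nu$, put

$$D_h(t):=\|x(t+h)-2x(t)+x(t-h)\|,\qquad b_l^p:=\frac1N\sum_t\frac{\mathbb E D_h(t)^p}{h^p},$$

where $t$ runs over the grid. Let $G(h):=N^{-1}\sum_t\mathbb E\|x(t+h)-x(t)\|^p/h^p$. Applying (2.2) to consecutive increments gives $G(2\tau_l)+\kappa b_l^p\le G(\tau_l)$. Since $G(T/N)\le1$,

$$\sum_{l=0}^\nu b_l^p\le1/\kappa.\tag{3.1}$$

Fix a small $\delta>0$ and let $s_l:=\omega^{-1}(\delta\sqrt{\tau_l})$. By Fubini's theorem, (D$_p$) is equivalent to the divergence of $\int_0\omega^{-1}(a)^pa^{-2p-1}\,da$ at $0$. Hence $\sum_{l\ge0}(s_l/\tau_l)^p=\infty$. By (3.1), for all large $\nu$ there is $l\le\nu$ with $b_l\tau_l\le s_l$.

Write $h=\tau_l$ and $s=s_l$. The grid consists of $Nh/T$ cosets of $h\mathbb Z$, so on one of them

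$$\sum_t\mathbb ED_h(t)^p\le(T/h)s^p.$$

Let $I$ be the set of points $t$ of this coset for which $[t,t+h]$ meets $(0,T)$. Then $|I|\le2T/h$. The supermartingale property gives

$$Z(T)\le M:=\sum_{t\in I}\big(Z(t+h)-\mathbb E[Z(t+h)\mid\mathcal F_t]\big).$$

The terms of $M$ are orthogonal. The point $2x(t)-x(t-h)$ is $\mathcal F_t$-measurable and lies in $z+2TB_X$. The value of $g$ there differs from $g(x(t+h))$ by at most $H\omega(D_h(t))$, where $H$ is the constant of $g$. Since conditional expectation is the best mean square predictor,

$$\mathbb EM^2\le H^2\sum_{t\in I}\mathbb E\,\omega(D_h(t))^2\le H^2\omega(s)^2\sum_{t\in I}\Big(1+\frac{\mathbb ED_h(t)^p}{s^p}\Big)\le3H^2T\delta^2.$$

As $\delta$ is arbitrary, Chebyshev's inequality completes the proof. □

Let $\Delta$ denote the set of nonnegative vectors, of the relevant dimension, whose entries sum to $1$.

**LEMMA 3.2.** *Let $g_1,\dots,g_k$ be $\omega$-continuous around $z\in\Omega$, and let $s>0$. Suppose that*

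$$\max_i\big(g_i(x)-g_i(z)\big)\ge-s\|x-z\|\quad\text{for all }x\in\Omega\text{ near }z.\tag{3.2}$$

*Then every neighborhood of $z$ contains a point $x\in\Omega$ such that $|\nabla(\sum\lambda_ig_i+\delta_\Omega)|(x)\le3s$ for some $\lambda\in\Delta$.*

*Proof.* Suppose not. Choose $T>0$ such that (3.2) holds and all these slopes exceed $3s$ on $\Omega\cap(z+TB_X)$, and such that $g=(g_1,\dots,g_k)$ is $\omega$-continuous on $z+2TB_X$.

Let $r=T/N$, $\lambda\in\Delta$, and $x\in\Omega$ with $\|x-z\|\le T-r$. Ekeland's principle gives $y\in\Omega\cap(x+rB_X)$ which minimizes $\langle\lambda,g\rangle+3s\|\cdot-y\|$ on this set and satisfies

$$\langle\lambda,g(y)\rangle+3s\|y-x\|\le\langle\lambda,g(x)\rangle.$$

The assumption on slopes forces $\|y-x\|=r$. Hence $\langle\lambda,g(y)-g(x)\rangle\le-3sr$.

Since $\lambda\in\Delta$ was arbitrary, the separation theorem shows that the convex hull of $\{g(y)-g(x):y\in\Omega\cap(x+rB_X)\}$ meets $(-\infty,-2sr)^k$. Thus there is a finitely supported probability measure on $\Omega\cap(x+rB_X)$ under which every $g_i$ has mean less than $g_i(x)-2sr$.

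Use these measures as transition probabilities for $N$ steps, starting at $z$. Lemma 3.1 applies to each $g_i$ with $c=2s$ and $\eta=sT$. For large $N=2^\nu$, some endpoint $y$ therefore satisfies $g_i(y)-g_i(z)<-sT$ for all $i$. Since $\|y-z\|\le T$, this contradicts (3.2). □

**THEOREM 3.1.** *Under Assumption 3.1, the $\omega$-Lagrangian rule holds in $X$.*

*Proof.* Let $\bar x$ be a local solution of (1.1), and let $s>0$ be small. Let $\psi$ be the maximum of the functions

$$f_0-f_0(\bar x)+s^2,\qquad f_i\ \ (1\le i\le n),\qquad\pm f_i\ \ (n<i\le m).\tag{3.3}$$

Then $\psi(\bar x)=s^2$, and $\psi>0$ on the intersection of $\Omega$ with a fixed closed ball about $\bar x$. By Ekeland's principle, there is $z\in\Omega$ with $\|z-\bar x\|\le s$ at which $\psi+s\|\cdot-z\|$ has a local minimum on $\Omega$.

Near $z$, the function $\psi$ is the maximum of those functions in (3.3) which equal $\psi(z)$ at $z$. These active functions satisfy (3.2). Since $\psi(z)>0$, they never include both $f_i$ and $-f_i$. For small $s$, they include no inequality constraint with $f_i(\bar x)<0$. Lemma 3.2 now gives (1.2) and (1.3) when $3s<\varepsilon$. □

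The theorem also covers local Pareto solutions with finitely many scalar criteria, since all but one of the criteria can be treated as constraints. Lemma 3.2 further extends the Lipschitz scalarization formula [12] as follows.

**COROLLARY 3.1.** *Let Assumption 3.1 hold and $X$ be an Asplund space. Let $g:X\to\mathbb R^m$ be $\omega$-continuous around $\bar x$, and let $x^*\in\hat D^*g(\bar x)(y^*)$. Then there exist $x_k\to\bar x$, $y_k^*\to y^*$, and $x_k^*\in\hat\partial\langle y_k^*,g\rangle(x_k)$ with $\|x_k^*-x^*\|\to0$.*

*Proof.* Let $e_1,\dots,e_m$ be the coordinate vectors and $s>0$. By the definition of a Fréchet normal, the $2m$ functions $\langle y^*\pm se_i,g\rangle-x^*$ satisfy (3.2) with $z=\bar x$ and $\Omega=X$. Apply Lemma 3.2 and Proposition 2.1, and let $s\to0$. □

## 4. Exactness of the conditions

We say that a Banach space *carries an $\omega$-martingale* if it contains a compact set $S$ for which there exist:

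- an $\omega$-continuous function $v:S\to\mathbb R$;
- an adapted process $\gamma:[0,1]\to S$ with a deterministic starting point and $1$-Lipschitz paths, such that $v(\gamma_t)$ is a martingale that is not almost surely constant.

Any deterministic Lipschitz constant will do, by rescaling $S$.

**THEOREM 4.1.** *Suppose that a closed hyperplane $X_0$ of $X$ carries an $\omega$-martingale. Then there exist an $\omega$-continuous $f=(f_0,f_1):X\to\mathbb R^2$, a point $\bar x$, and $c>0$ such that:*

(i) *$\bar x$ minimizes $f_0$ subject to $f_1\le0$, and $0\in\hat D^*f(\bar x)(1,1)$;*

(ii) *$|\nabla\langle\lambda,f\rangle|(z)\ge c$ for all $\lambda\in\Delta$ and all $z$ in a neighborhood of $\bar x$.*

*Thus both the $\omega$-Lagrangian rule and the conclusion of Corollary 3.1 fail in $X$.*

*Proof.* We may identify $X$ with $X_0\times\mathbb R$ under the maximum norm. After scaling $v$, we have $|v(x)-v(y)|\le\min\{\omega(\|x-y\|),1/2\}$ on $S$.

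*Step 1: A value function on $S$.* Let $\Gamma$ be the compact metric space of $1$-Lipschitz paths $[0,1]\to S$. Let $\mathcal P_x$ be the set of probability measures on $\Gamma$ under which $\gamma_0=x$ and $v(\gamma_t)$ is a martingale in the natural filtration of $\gamma$. It contains the law of the constant path.

The martingale property is expressed by countably many identities

$$\mathbb E\big[\Phi(\gamma|_{[0,t]})\big(v(\gamma_{t'})-v(\gamma_t)\big)\big]=0,\qquad t<t',\tag{4.1}$$

with $\Phi$ continuous. Hence $\{(x,P):P\in\mathcal P_x\}$ is compact. Define

$$w(x):=\min_{P\in\mathcal P_x}\mathbb E_P\big[c\,\operatorname{length}(\gamma)-(v(\gamma_1)-v(x))^2\big].$$

Length is lower semicontinuous, so the minimum is attained and $w$ is lower semicontinuous. By hypothesis we can fix $c\in(0,\omega(2)-\omega(1))$ so small that $w$ takes a negative value.

Let $\bar x$ minimize $w$ on $S$. Subtracting a constant from $v$ does not change $w$, so assume that $v(\bar x)=0$. Put $u:=w-w(\bar x)-v^2$. Then $u(\bar x)=0$, $u\ge-v^2$, and

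$$u(x)+w(\bar x)=\min_{P\in\mathcal P_x}\mathbb E_P\big[c\,\operatorname{length}(\gamma)-v(\gamma_1)^2\big].\tag{4.2}$$

We claim that if $w(x)<0$ and $\mu\in\mathbb R$, then there exist $y\in S\setminus\{x\}$ arbitrarily near $x$ with

$$(u+\mu v)(y)\le(u+\mu v)(x)-c\|y-x\|.\tag{4.3}$$

Take an optimal $P$, and let $t_0$ be the largest time up to which $\gamma$ is almost surely constant. Since $w(x)<0$, we have $t_0<1$. There are $t>t_0$ arbitrarily near $t_0$ with $P(\gamma_t\ne x)>0$.

By (4.1), the conditional law of $s\mapsto\gamma_{\min\{t+s,1\}}$, given the path up to $t$, belongs almost surely to $\mathcal P_{\gamma_t}$. Therefore (4.2) and the martingale property yield

$$\mathbb E_P\big[c\|\gamma_t-x\|+(u+\mu v)(\gamma_t)-(u+\mu v)(x)\big]\le0.$$

The integrand vanishes when $\gamma_t=x$. So with positive probability $y=\gamma_t$ differs from $x$ and satisfies (4.3). Since $\|\gamma_t-x\|\le t-t_0$ almost surely, the claim follows.

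*Step 2: Extension to $X$.* For $z=(x,s)\in X_0\times\mathbb R$, define

$$V(z):=\min_{y\in S}\{v(y)+\omega(\|z-y\|)\},\qquad U(z):=\min_{y\in S}\{u(y)+4\omega(\|z-y\|)\}-2\omega(|s|).$$

Both functions are $\omega$-continuous; $V$ is the McShane extension of $v$. On $S$ we have $V=v$ and $U\le u$. Set $f_0:=U+V$ and $f_1:=U-V$.

Let $y$ attain the minimum in $U(z)$, and put $d:=\|z-y\|\ge|s|$ and $\theta:=v(y)\in[-\frac12,\frac12]$. Then $U(z)\ge-\theta^2+2\omega(d)$ and $|V(z)-\theta|\le\omega(d)$. Consequently,

$$f_0(z)\ge\theta-\theta^2,\qquad f_1(z)\ge-\theta-\theta^2.\tag{4.4}$$

If $f_1(z)\le0$, then $\theta\ge0$, and so $f_0(z)\ge0$. Since $f_0(\bar x)=f_1(\bar x)=U(\bar x)\le0$, it follows that $f(\bar x)=0$ and that $\bar x$ is a solution. Moreover, (4.4) gives $\|f(z)\|_\infty\ge|\theta|/2$, whence $f_0+f_1\ge-8\|f\|_\infty^2$. This proves (i).

*Step 3: The slopes.* Each $\langle\lambda,f\rangle$ with $\lambda\in\Delta$ has the form $U+\mu V$ with $|\mu|\le1$. Let $z=(x,s)$ be near $\bar x$, with $|s|<1$, and keep the notation $y,d$.

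If $d>|s|$, increase $|s|$ by a small $\eta>0$, and put $\rho:=\omega(|s|+\eta)-\omega(|s|)$. If $d=|s|>0$, move $z$ a small distance $\eta$ straight toward $y$, and put $\rho:=\omega(|s|)-\omega(|s|-\eta)$. In both cases, using the same $y$ in the definition of $U$ shows that $U$ decreases by at least $2\rho$.

During either move, the distance to each point of $S$ changes by at most $\eta$. It stays at least $|s|$ in the first case and at least $|s|-\eta$ in the second. By concavity of $\omega$, the function $V$ changes by at most $\rho$. Hence $U+\mu V$ decreases by at least $\rho\ge(\omega(2)-\omega(1))\eta\ge c\eta$.

Finally, if $d=0$, then $z\in S$ and $U(z)=u(z)$. Thus $w(z)=w(\bar x)+U(z)+V(z)^2$, which is negative for $z$ near $\bar x$. Since $U\le u$ and $V=v$ on $S$, (4.3) gives the required slope. □

It remains to construct $\omega$-martingales. Each time, we give a curve $\gamma$ and a martingale $Z$ such that, for any two samples outside a fixed null set,

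$$|Z_t-\tilde Z_{t'}|\le H\omega(\|\gamma_t-\tilde\gamma_{t'}\|)\qquad\forall t,t'\in[0,1].\tag{4.5}$$

Here a tilde marks the second sample. The formula $v(\gamma_t):=Z_t$ then defines an $\omega$-continuous function, which extends to the closure of the union of the curves.

**PROPOSITION 4.1.** *A Banach space $X$ carries an $\omega$-martingale in each of the following cases:*

(i) *$X$ contains an isomorphic copy of $c_0$, and (K) fails;*

(ii) *$\ell_p$ is finitely representable in $X$, where $2\le p<\infty$, and (D$_p$) fails.*

*Proof.* In both cases $L_k\to\infty$. We use only indices $k\ge k_0$, where $k_0$ is such that $L_k\ge1$ for these indices. Then $r_k:=h_k/a_k\le2^{-k}$. We shall choose $e_k\in B_X$ such that

$$\sup_k|c_k|\le C\Big\|\sum_kc_ke_k\Big\|,\tag{4.6}$$

and processes $\xi_k$ from Lemma 2.2 with $a=a_k$, so that the continuous curve

$$\zeta(t):=\sum_kr_k\xi_k(t)e_k,\qquad0\le t\le1,$$

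has finite expected length.

In case (i), take $(e_k)$ equivalent to the unit vector basis of $c_0$. After multiplying $\omega$ by a constant, we may assume that $\sum e^{-L_k/4}<\infty$. Apply Lemma 2.2 with $T=h_k$ and $p=1$. Then

$$|r_k\xi_k'(t)|\le|W_t-W_{t-h_k}|/a_k+r_k|R_k(t)|.$$

The Gaussian tail bound and the equality $r_k/\sqrt{h_k}=L_k^{-1/2}$ give

$$\mathbb E\int_0^1(|r_k\xi_k'|-1)^+\,dt\le Ce^{-L_k/4}.$$

Hence $\sup_k|r_k\xi_k'|\le1+\sum_k(|r_k\xi_k'|-1)^+$ is integrable, as required.

In case (ii), $\sum L_k^{-p}<\infty$. Split the indices into finite blocks $I_j$ with $\sum_j(\sum_{k\in I_j}L_k^{-p})^{1/p}<\infty$. By Proposition 2.2(iv), we can choose $(e_k)$ satisfying (4.6) so that each block is $2$-equivalent to the unit vector basis of $\ell_p^{|I_j|}$. Apply Lemma 2.2 with $T=a_k^2$. The $L_p(\mathbb P\times dt)$-norm of $r_k\xi_k'$ is at most $Cr_k/a_k=C/L_k$. Thus

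$$\mathbb E\operatorname{length}(\zeta)\le C\sum_j\Big(\sum_{k\in I_j}L_k^{-p}\Big)^{1/p}<\infty.$$

In both cases, let $\alpha$ be the inverse of $t\mapsto t+\operatorname{length}(\zeta|_{[0,t]})$. For $0\le t\le1$, put $\gamma_t:=\zeta(\alpha(t))$ and $Z_t:=W_{\alpha(t)}$. The curve $\gamma$ is $1$-Lipschitz and starts at $0$. Each $\alpha(t)\le1$ is a stopping time, so $Z$ is a martingale in the time-changed filtration, and $\mathbb EZ_1^2=\mathbb E\alpha(1)>0$.

By (4.6) and $|\xi_k-W|\le4a_k$,

$$\|\gamma_t-\tilde\gamma_{t'}\|\le h_k\ \Longrightarrow\ |Z_t-\tilde Z_{t'}|\le(C+8)a_k.$$

This proves (4.5) for small distances. Applied along one path, it shows that $Z$ is uniformly bounded, so (4.5) holds for all distances. It also follows that the $k$th coefficient of $\gamma_t$ is uniformly $O(r_k)$. All the curves therefore lie in one compact set. □

The modulus $\omega_0(t):=\sqrt{t\log\log(1/t)}$ fails (K). Applying Proposition 4.1(i) in $c_0$ and scaling, we obtain a nonconstant martingale $Z$ with

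$$Z_0=0,\qquad|Z_t-Z_{t'}|\le\omega_0(|t-t'|)\qquad(0\le t,t'\le1).\tag{4.7}$$

We use this martingale in the next two proofs, with $Z_t=0$ for $t<0$.

**PROPOSITION 4.2.** *If $X$ is not superreflexive and $\omega(t)/\omega_0(t)\to\infty$ as $t\downarrow0$, then $X$ carries an $\omega$-martingale.*

*Proof.* First recall Bourgain's embedding of a finite rooted tree with graph distance $d$. Enumerate the vertices in depth-first order, and attach to them the vectors from Proposition 2.2(ii). Let $\pi(a)$ be the sum of the vectors on the path from the root to $a$.

Up to sign, $\pi(a)-\pi(a')=\sum_{i\in A}x_i-\sum_{i\in A'}x_i$, where $A$ precedes $A'$ and $|A|+|A'|=d(a,a')$. Testing with $x_1^*$, and with $x^*_{\min A'}$ if $A'\neq\emptyset$, gives

$$d(a,a')/6\le\|\pi(a)-\pi(a')\|\le d(a,a').\tag{4.8}$$

Choose integers $N_0<N_1<\cdots$ such that $2^{j+1}\omega_0\le\omega$ on $[0,\tau_j]$, where $\tau_j:=1/N_j$. For $j\ge1$, consider the tree of sequences of length at most $N_j$ with integer entries in $[-N_j,N_j]$. Let $\pi_j$ embed it as in (4.8) into a finite dimensional subspace $E_j$, where the $E_j$ are chosen by Proposition 2.2(iv).

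For fixed $j$, put $n_l:=\lfloor Z_{(l-1)\tau_j}/\omega_0(\tau_j)\rfloor$ and

$$\gamma^j_{i\tau_j}:=\tau_j\,\pi_j(n_1,\dots,n_i),\qquad0\le i\le N_j.$$

Interpolate linearly. Each vertex is known one step in advance, so $\gamma^j$ is adapted. The curve $\gamma:=\sum_{j\ge1}2^{-j}\gamma^j$ is $1$-Lipschitz, has a deterministic starting point, and lies in the compact set $\gamma_0+\sum_j2^{-j}B_{E_j}$.

Suppose that $\|\gamma_t-\tilde\gamma_{t'}\|\le\rho$, where $\tau_j<\rho\le\tau_{j-1}$. Then $\|\gamma^j_t-\tilde\gamma^j_{t'}\|\le2^{j+2}\rho$. Round $t,t'$ up to multiples of $\tau_j$. By (4.8), the distance $d$ between the corresponding vertices satisfies $\tau_jd\le30\cdot2^j\rho$.

Let their last common ancestor have depth $l$, and put $\sigma:=(l-1)^+\tau_j$. Then $|Z_\sigma-\tilde Z_\sigma|\le\omega_0(\tau_j)$, and both $t$ and $t'$ are within $(d+1)\tau_j\le31\cdot2^j\rho$ of $\sigma$. By (4.7),

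$$|Z_t-\tilde Z_{t'}|\le63\cdot2^j\omega_0(\rho)\le63\,\omega(\rho).$$

Since $Z$ is bounded, (4.5) follows. □

**PROPOSITION 4.3.** *If $\omega(t)=\sqrt t\,\log^b(1/t)$ with $b>1/4$, then $\mathbb R^5$ carries an $\omega$-martingale.*

*Proof.* Fix $\beta\in(\frac12,2b)$ and put

$$M:=321,\qquad N:=M^2,\qquad P:=5M,\qquad\tau_k:=N^{-k},\qquad\beta_k:=k^{-\beta}.$$

Then $N$ is odd and $64P\le N$. Let $d_k:=CM^{-k}\sqrt{\log(k+2)}$, with $C$ so large that $\omega_0(\tau_k)\le d_k$ for all $k\ge0$. Since $\omega(\beta_k\tau_k)$ is comparable to $M^{-k}k^{b-\beta/2}$,

$$d_{k-1}\le Md_k,\qquad d_k=O(\omega(\beta_k\tau_k)).\tag{4.9}$$

Choose $\theta_0\in N^{-1}\mathbb Z\cap[\frac18,\frac15]$, and define

$$\psi(\theta):=\min\big\{1,\ N\operatorname{dist}\big(\theta,\mathbb R\setminus(\theta_0,1-\theta_0)\big)\big\}.$$

This function equals $1$ on $[\frac14,\frac34]$, and its breakpoints lie in $N^{-1}\mathbb Z$.

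For each offset $o\in\{0,\frac12\}$, we construct a planar curve $Y^o=\sum_{k\ge1}y_k$. The intervals of level $k$ are $I=[t_I,t_I+\tau_k)$ with $t_I\in o+\tau_k\mathbb Z$. The *digit* $e_I\in\{0,\dots,P-1\}$ is the residue of $\lfloor Z_{t_I}/d_k\rfloor$ modulo $P$. For $t\in I$, put

$$\psi_k(t):=\psi\big((t-t_I)/\tau_k\big),\qquad y_k(t):=\beta_k\tau_k\,e_I\,\psi_k(t)\,\nu_I.$$

Here $\nu_I\in\mathbb R^2$ is a unit vector orthogonal to the velocity of $y_1+\dots+y_{k-1}$, which is constant on $I$. We choose $\nu_I$ as a fixed Borel function of that velocity.

By Pythagoras' theorem, every partial sum has speed at most $PN(\sum\beta_k^2)^{1/2}<\infty$. Thus

$$\gamma_t:=\big(t,Y^0(t),Y^{1/2}(t)\big)\in\mathbb R^5$$

is adapted, starts at $0$, and has a deterministic Lipschitz constant. Because its first coordinate is $t$ and $\omega_0=O(\omega)$ near $0$, it suffices to verify (4.5) for $t=t'$.

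Suppose that $\delta:=|Z_t-\tilde Z_t|>0$, and let $j$ be the least index with $4d_j<\delta$. Then $j\ge1$ and $\delta\le4Md_j$. Since $N$ is odd, the two grids of level $j$ differ by half a step. Hence $\psi_j(t)=1$ for one offset, which we now fix.

Let $I$ be the interval of level $j$ containing $t$. The integers $\lfloor Z_{t_I}/d_j\rfloor$ and $\lfloor\tilde Z_{t_I}/d_j\rfloor$ are distinct and differ by at most $4M+4<P$. So the two digits of $I$ differ.

Let $k\le j$ be the first level at which $\psi_k(t)>0$ and the digits differ. Then $t$ is interior to its interval $J$ of level $k$. For $l<k$, either the digits of level $l$ agree, or $\psi_l(t)=0$. In the latter case $\psi_l$ vanishes on $J$, because it is affine and nonnegative there. By induction on $l$, we get $y_l=\tilde y_l$ on $J$ for all $l<k$. In particular, $\nu_J=\tilde\nu_J$.

Let $s$ be the distance from $t$ to the nearest zero of $\psi_k$. Then

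$$\|y_k(t)-\tilde y_k(t)\|\ge D:=\beta_k\min\{\tau_k,Ns\}.$$

That zero belongs to every grid of level $l>k$. Therefore $\psi_l(t)>0$ implies $\tau_l\le8s$, and

$$\sum_{l>k}\|y_l(t)-\tilde y_l(t)\|\le4P\beta_k\min\{\tau_{k+1},8s\}\le\frac{32P}N\,D\le\frac D2.$$

Moreover, $D\ge\beta_j\tau_j$. For $k=j$ this follows from $\psi_j(t)=1$, and for $k<j$ from $\tau_j\le8s$. Consequently $\|\gamma_t-\tilde\gamma_t\|\ge\beta_j\tau_j/2$. Together with $\delta\le4Md_j$ and (4.9), this proves (4.5). □

**THEOREM 4.2.** *Let $X$ be a Banach space and $\omega$ a modulus.*

(a) *If $X$ contains an isomorphic copy of $c_0$, then the $\omega$-Lagrangian rule holds in $X$ if and only if (K) holds. In that case it holds in every Banach space.*

(b) *Let $2\le p<\infty$. If $X$ is $p$-convex and $\ell_p$ is finitely representable in $X$, then the rule holds in $X$ if and only if (D$_p$) holds. This applies to infinite dimensional Hilbert spaces with $p=2$, and to infinite dimensional $L_q$, $1<q<\infty$, with $p=\max\{q,2\}$.*

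(c) *If $X$ is superreflexive, the rule holds for $\omega(t)=\sqrt t\,\log^b(1/t)$ with some $b>0$. Otherwise it fails whenever $\omega(t)/\sqrt{t\log\log(1/t)}\to\infty$ as $t\downarrow0$. In particular, it holds for $\omega(t)=\sqrt t\,\log\log(1/t)$ if and only if $X$ is superreflexive.*

(d) *If $6\le\dim X<\infty$ and $\omega(t)=\sqrt t\,\log^b(1/t)$, then the rule holds in $X$ if and only if $b\le1/4$.*

*Within the class of Asplund spaces, all four assertions remain true with the scalarization property of Corollary 3.1 in place of the rule.*

*Proof.* The modulus $\sqrt t\,\log^b(1/t)$ satisfies (D$_p$) exactly when $2bp\le1$. The positive assertions therefore follow from Theorem 3.1, Corollary 3.1, and Proposition 2.2(i). For the negative assertions, apply Proposition 4.1, 4.2, or 4.3 within a closed hyperplane of $X$, and then use Theorem 4.1. The examples in (b) follow from Proposition 2.2(iii) and the fact that an infinite dimensional $L_q$ contains $\ell_q$ isometrically. □

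*Remark.* The finite dimensional result is less complete than (a) and (b). Condition (D$_2$) is sufficient in every $\mathbb R^d$, but we have proved its necessity only for $d\ge6$ and the moduli $\sqrt t\,\log^b(1/t)$. The exact condition for arbitrary moduli, and in lower dimensions, is not determined here.
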